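\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\G}{\mathcal G}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Controlling network coordination games: a one-lemma proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the majority game on a finite simple undirected graph, Durand, Como and Fagnani constructed a reversible Markov chain that explores exactly the sufficient control sets, and whose stationary law concentrates on the smallest ones as its parameter tends to zero. We give a simpler, self-contained proof. A single four-line argument about a largest counterexample replaces the three path constructions of the original. It needs no potential function, cohesive sets or closure operator, and it applies unchanged to finite super-modular games with binary actions.
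\end{abstract}

\noindent\textbf{Keywords:} Majority game, Sufficient control set, Reversible Markov chain, Extremal argument

\section{Introduction}

Why should a random walk that only counts the neighbors of one player at a time visit exactly those sets of players that can convert a whole network from action $0$ to action $1$? This paper gives a short answer for the majority game on a finite simple undirected graph.

The sets in question are the sufficient control sets of \citet{DCF}. The main result of that paper (Theorem 13, read together with Theorems 9 and 10(1)) is that a certain local Markov chain is ergodic and reversible on the family of these sets, and that its stationary law concentrates on those of minimum size as a parameter $\epsilon$ tends to zero. The work lies in identifying the state space. After a monotonicity lemma for the potential of the game, the authors construct a new path from an old one three times, checking the potential along it each time:
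\begin{itemize}
\item they extract and lift a subsequence of a path, to pass to a superset (Proposition 7);
\item they sort the players by first switching time, to make a path monotone (Theorem 9);
\item they cut one step out of a path and shift the rest, to prove invariance (Theorem 13(1)).
\end{itemize}
The extension to super-modular games by \citet{CDF} also relies on such constructions (Lemma 1 and Proposition 1 there), as does the analysis of reachable equilibria by \citet{ACFV}.

Two other approaches are available in the literature. \citet{Morris} characterizes contagion by the absence of cohesive sets outside the seed; see also \citet[Chapter 19]{EK} and \citet[Proposition 2]{CDF}. In statistical physics, chains of the present type are known as kinetically constrained models. For such models on lattices, the communicating classes are described by the bootstrap percolation closure \citep[Lemma 3.5 and Corollary 3.7]{HT}. Either approach could be adapted to our problem. Each introduces an auxiliary object, runs a cascade to its end, and proves a characterization in both directions, from which the properties of control sets must then be deduced.

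Our proof needs neither the three constructions nor an intermediate characterization. To show that every superset of a given set is a state of the search, we take a largest superset that is not. Adding any player to it gives a state of the search, and one of these players can be deleted again, which is a contradiction. This is Lemma~\ref{lem:main}, and it is the only lemma of the paper. The device of looking at the first outsider to switch is classical: it is how one shows that a cohesive set stops a cascade \citep{Morris,EK}. Our contribution is to apply it to a largest set \emph{not reached by the search}, so that the definition of the search does the rest. The remaining steps (irreducibility, detailed balance and the limit in $\epsilon$) were already immediate in \citet{DCF}, and we argue them in the same way.

Section~\ref{sec:model} sets up the control problem. Section~\ref{sec:paths} proves the lemma and identifies the sufficient control sets. Section~\ref{sec:chain} derives the theorem on the Markov chain, and Section~\ref{sec:conclusion} concludes.

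\subsection{Notation}
The set of players is $\V=\{1,\dots,n\}$, with $n\ge1$, and all sets of players are subsets of $\V$. A configuration $\mathbf x\in\{0,1\}^n$ is identified with the set $S$ of players using action $1$. Thus the all-ones configuration is $\V$, and $\|\mathbf x\|_1=|S|$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Results of other papers are numbered as in their arXiv versions.

\section{Majority dynamics with controlled players}\label{sec:model}

Let $\G$ be a simple undirected graph on $\V$, and let $N_i$ be the set of neighbors of $i$. In the \emph{majority game}, a player earns one unit for each neighbor who uses the same action. Call $i$ \emph{willing at $S$} if action $1$ is a best response of $i$ in the configuration $S$, that is, if
\[
|N_i\cap S|\ \ge\ |N_i|/2 .
\]
Since $i\notin N_i$, we have
\begin{equation}\label{eq:mono}
i \text{ is willing at } S\ \text{ and }\ S-i\subseteq T
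\quad\Longrightarrow\quad i \text{ is willing at } T .
\end{equation}
In particular, whether $i$ is willing does not depend on the action of $i$.

For $C\subseteq\V$, the \emph{controlled best response dynamics} $X^C_t$ is the following Markov chain on the supersets of $C$. At each step a player is drawn uniformly at random. A player in $C$ keeps action $1$, and any other player adopts a uniformly chosen best response. Hence only willing players can join the current set, and each willing player outside it joins at the next step with probability at least $1/(2n)$. These two facts are all we use, and they also hold if the player is drawn from $\V\setminus C$.

\begin{definition}[Sufficient control set; \citealp{DCF}]\label{def:suff}
A set $C$ is a \emph{sufficient control set} if $X^C_t$ visits $\V$ with probability one from every initial state $S\supseteq C$. It is \emph{optimal} if it has minimum size among such sets.
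\end{definition}

\section{Admissible paths and sufficient control sets}\label{sec:paths}

We compare a way of moving down from $\V$ with a way of getting back to it.

\begin{definition}[Deletions and admissible paths]
A \emph{deletion} is a move from $S$ to $S-i$, where $i\in S$ is willing at $S$. Let $\Z$ be the family of sets obtained from $\V$ by zero or more deletions.

An \emph{admissible path from $S$} is a sequence of sets $S=S_0,S_1,\dots,S_m=\V$, with $m\geq0$, such that for each $k<m$ every player in $S_{k+1}\setminus S_k$ is willing at $S_k$. No condition is placed on players who leave.
\end{definition}

If $S\in\Z$, a sequence of deletions leading to $S$ can be read backwards. By \eqref{eq:mono}, this is an admissible path from $S$. It has at most $n$ steps, each adding one player, and we call it a \emph{return path} of $S$.

\begin{lemma}[largest counterexample]\label{lem:main}
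If there is an admissible path from $S$, then every $T\supseteq S$ belongs to $\Z$.
\end{lemma}

\begin{proof}
Otherwise, take a largest $T\supseteq S$ with $T\notin\Z$. Then $T\neq\V$, so the path has a step with $S_k\subseteq T$ and some $i\in S_{k+1}\setminus T$. This player is willing at $S_k$, hence at $T+i$ by \eqref{eq:mono}. But $T+i\in\Z$ by the choice of $T$, and deleting $i$ gives $T\in\Z$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:sets}
In the majority game on $\G$:
\begin{enumerate}
\item[(1)] every superset of a member of $\Z$ belongs to $\Z$;
\item[(2)] $C$ is a sufficient control set if and only if $C\in\Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1): Apply Lemma~\ref{lem:main} to a return path.

(2): If $C$ is sufficient, some finite trajectory of $X^C_t$ from $C$ to $\V$ has positive probability. It is an admissible path, so $C\in\Z$ by Lemma~\ref{lem:main}.

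Conversely, let $C\in\Z$. By (1), every state $S\supseteq C$ has a return path, which $X_t^C$ started at $S$ follows with probability at least $p=(2n)^{-n}$. By the Markov property, the probability of avoiding $\V$ for $kn$ steps is at most $(1-p)^k$ from any initial state, and this tends to $0$.
\end{proof}

\begin{remark}[valid control sets]
\citet{DCF} call $C$ \emph{valid} if the other players can be added one at a time without ever lowering the number of edges whose endpoints agree. Adding $i$ to $S$ changes that number by $2|N_i\cap S|-|N_i|$, which is nonnegative exactly when $i$ is willing at $S$. Such sequences are therefore the return paths, and the valid sets are the members of $\Z$. So Theorem~\ref{thm:sets} contains their Proposition 7 and Theorem 9.
\end{remark}

\section{Backward search and optimal control sets}\label{sec:chain}

For $\epsilon\in[0,1]$, the search chain $Z^\epsilon_t$ of \citet{DCF} draws a player $i$ uniformly at random at each step. If $i$ is not willing at the current set, nothing happens. A willing player is removed if present, and is added with probability $\epsilon$ if absent. By \eqref{eq:mono}, the transitions between distinct states thus come in pairs:
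\begin{equation}\label{eq:P}
P^\epsilon(S+i,S)=\frac1n,\qquad P^\epsilon(S,S+i)=\frac{\epsilon}{n}
\qquad\text{for } i\notin S \text{ willing at } S .
\end{equation}
All other off-diagonal entries of the transition matrix $P^\epsilon$ are zero.

The moves of $Z^0_t$ are the deletions, so $\Z$ is the set of states that $Z^0_t$ can reach from $\V$. This is how $\Z$ is defined in \citet{DCF}, and Theorem~\ref{thm:sets}(2) is their Theorem 10(1). We can now prove their main theorem.

\begin{theorem}\label{thm:main}
In the majority game on $\G$, for $0<\epsilon\le1$:
\begin{enumerate}
\item[(1)] the family $\Z$ of sufficient control sets is invariant under $Z^\epsilon_t$, and the chain is irreducible on it;
\item[(2)] on $\Z$ the chain is reversible, with unique stationary law
\[
\mu^\epsilon(S)=\frac{\epsilon^{|S|}}{\sum_{T\in\Z}\epsilon^{|T|}}\,;
\]
\item[(3)] as $\epsilon\to0^+$, $\mu^\epsilon$ converges to the uniform law on the optimal sufficient control sets.
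\end{enumerate}
\end{theorem}

\begin{proof}
(1): Deletions preserve $\Z$ by definition, and additions preserve it by Theorem~\ref{thm:sets}(1). Every state of $\Z$ is reached from $\V$ by deletions and leads back to $\V$ along a return path.

(2): For each pair in \eqref{eq:P},
\[
\epsilon^{|S+i|}\,P^\epsilon(S+i,S)=\frac{\epsilon^{|S|+1}}{n}=\epsilon^{|S|}\,P^\epsilon(S,S+i).
\]
This is detailed balance for $\mu^\epsilon$. A finite irreducible chain has only one stationary law.

(3): Let $s=\min_{T\in\Z}|T|$, and divide the numerator and denominator of $\mu^\epsilon(S)$ by $\epsilon^s$. Each term $\epsilon^{|T|-s}$ tends to $1$ if $|T|=s$ and to $0$ otherwise. By Theorem~\ref{thm:sets}(2), the members of $\Z$ of size $s$ are the optimal sufficient control sets.
\end{proof}

This completes the proof. Three remarks concern its scope.

\begin{remark}[aperiodicity]\label{rem:aper}
Item (1) is the property proved under the name of ergodicity in \citet{DCF}. The chain is also aperiodic on $\Z$, unless $\epsilon=1$ and $\G$ has no edges. Indeed, suppose that $P^\epsilon(S,S)=0$ for all $S\in\Z$. Then every player is willing at every state of $\Z$, so all players can be deleted and $\emptyset\in\Z$. Since all are willing at $\emptyset$, there are no edges, and $0=P^\epsilon(\emptyset,\emptyset)=1-\epsilon$. In that exceptional case the chain is the simple random walk on the cube, which has period two. In every other case the law of $Z^\epsilon_t$ converges to $\mu^\epsilon$ from any initial state in $\Z$.
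\end{remark}

\begin{remark}[absorbing states]
By Theorem~\ref{thm:sets}(2), an inclusion-minimal sufficient control set admits no deletion, so it is absorbing for $Z^0_t$. This is the implication proved in Theorem 10(2) of \citet{DCF}. That item is worded as an equivalence, but the converse fails, as their Figure 6 shows. For a smaller example, take the path with edges $\{1,2\}$ and $\{2,3\}$. The set $\{1,3\}\in\Z$ is absorbing, although $\{1\}\in\Z$ (delete $3$, then $2$). The main theorem does not depend on the converse.
\end{remark}

\begin{remark}[super-modular games]
Consider, as in \citet{CDF}, a finite game with actions $\{0,1\}$ and utilities $u_i$ such that $u_i(S+i)-u_i(S-i)$ is nondecreasing in $S$. Player $i$ is willing at $S$ when this difference is nonnegative, so \eqref{eq:mono} holds. Lemma~\ref{lem:main} and Theorems~\ref{thm:sets} and~\ref{thm:main} use nothing else about the game, so they hold with the same proofs. In Remark~\ref{rem:aper}, the condition that $\G$ has no edges becomes the condition that every player is willing at $\emptyset$.

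That paper calls $C$ sufficient if some sequence of weakly improving unilateral moves by players outside $C$ leads from $C$ to $\V$. Such a sequence is admissible, and a return path is such a sequence. By Lemma~\ref{lem:main}, this definition also gives the family $\Z$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the theorem of Durand, Como and Fagnani from the monotonicity property \eqref{eq:mono} and one extremal choice. Closure under supersets, the characterization of sufficient control sets and the invariance of the state space, which had three separate proofs, all follow from Lemma~\ref{lem:main}. Like the original, the proof concerns the states and the stationary law of the search. It does not address how quickly the search finds an optimal set.

\begin{thebibliography}{9}

\bibitem[Arditti et~al.(2021)]{ACFV}
L.~Arditti, G.~Como, F.~Fagnani and M.~Vanelli (2021).
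Robust coordination of linear threshold dynamics on directed weighted networks.
arXiv:2109.12685.

\bibitem[Como et~al.(2022)]{CDF}
G.~Como, S.~Durand and F.~Fagnani (2022).
Optimal targeting in super-modular games.
\emph{IEEE Transactions on Automatic Control}, 67, 6366--6380. arXiv:2009.09946.

\bibitem[Durand et~al.(2019)]{DCF}
S.~Durand, G.~Como and F.~Fagnani (2019).
Controlling network coordination games.
arXiv:1912.07859.

\bibitem[Easley and Kleinberg(2010)]{EK}
D.~Easley and J.~Kleinberg (2010).
\emph{Networks, Crowds, and Markets: Reasoning About a Highly Connected World}.
Cambridge University Press.

\bibitem[Hartarsky and Toninelli(2024)]{HT}
I.~Hartarsky and C.~Toninelli (2024).
\emph{Kinetically Constrained Models}.
arXiv:2412.13634.

\bibitem[Morris(2000)]{Morris}
S.~Morris (2000).
Contagion.
\emph{The Review of Economic Studies}, 67, 57--78.

\end{thebibliography}

\end{document}
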